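# A Short Proof of the Regret Bounds for Adaptively Grouped Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptively Grouped Contextual Bandit (AGCB) of Wu & Li (2026) personalizes conformal prediction sets by refining a partition of the context space and pooling data between its groups. Its main theorem bounds simple and cumulative regret for a general base learner. We give a shorter proof of both bounds, with the same dependence on every displayed parameter. Each group receives a fixed charge. The charges are summed by depth over a family of boxes that contains every group and does not depend on the order of the contexts. This sum bounds cumulative regret directly, and exchangeability shows that the same sum divided by $T+1$ bounds simple regret. The proof needs no concentration inequality, no context density, and no comparison between the sharing gains of a parent and its children.

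## 1. Introduction

A decision support system can assist a person by offering a short list of candidate answers. With conformal prediction, a significance level $\alpha$ sets the length of the list, and the best level varies with the person and the task. Wu & Li (2026) learn this dependence with AGCB, which runs a base bandit learner in each group of an adaptive partition. Their Theorem 5.1 turns guarantees for the base learner into regret bounds for the whole procedure.

However, their proof passes through a two-sided estimate of the diameter of each final group (their Lemma G.3). That estimate has three ingredients. The realized count of a data-dependent group is replaced by its expected order under a density bounded above and below. Attention is restricted to "mature" groups. Finally, the sharing gains of a parent and its children are taken to be comparable. This suggests a question:

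*Can both regret bounds be proved without determining the size of any final group?*

They can, because two one-sided facts suffice. A group cannot hold many more observations than its splitting threshold. It also cannot split unless a small ball around it holds about that many. The first fact limits the regret of one group, and the second limits the number of groups.

We contribute: (1) a self-contained proof of both bounds from a single sum; (2) the removal of the three ingredients above, so that the theorem holds for every context distribution; and (3) the observation that the minimum sharing gain of AGCB is always at most polylogarithmic in $T$.

## 2. Related Work

The application comes from decision support, and the tools come from the analysis of adaptive partitions.

### 2.1. Human–AI Collaboration and Conformal Prediction

Straitouri et al. (2023) use conformal sets (Vovk et al., 2005) to assist experts, and Straitouri & Gomez Rodriguez (2024) select the significance level with a bandit algorithm. Wu & Li (2026) add contexts. The model, algorithm and regret rates studied here are theirs, and we know of no other proof of their theorem.

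### 2.2. Contextual Bandits with Adaptive Partitions

Running one learner per region goes back to Hazan & Megiddo (2007). Adaptive versions include Perchet & Rigollet (2013), Gaillard & Baudin (2014) and, with inherited counts, Sinclair et al. (2019). The closest analysis is that of Slivkins (2014), whose Section 8 treats a black-box base learner. His Section 4.2 bounds the number of regions at each scale by the smaller of a packing number and a sample budget, and Lemma A.3 borrows this count. These works concern cumulative regret, with splits triggered by visit counts. In AGCB, observations in neighboring groups can also trigger a split.

Exchanging a test point with the sample is classical (Stone, 1977; Haussler et al., 1994). For a fixed partition, our use of it reduces to the familiar bound on the expected reciprocal of a cell count (Györfi et al., 2002, Chapter 4). The AGCB partition depends on the rewards and on the order of arrival, so the argument does not apply to it directly. We apply it to a larger, symmetric family of boxes.

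## 3. Problem Setting

Contexts $X_1,\dots,X_T$ are i.i.d. from an arbitrary distribution $P$ on a compact set $\mathcal X\subset\mathbb R^d$. The arms form a set $\mathcal A\subset[0,1]$ of size $K$. In round $t$ the learner sees $X_t$, plays $\alpha_t$, and receives a conditionally $\sigma$-sub-Gaussian reward with mean $\mu(\alpha_t,X_t)$. After round $T$ it outputs a policy $\pi_T$. With $\mu^*(x)=\max_\alpha\mu(\alpha,x)$, the simple and cumulative regrets are

$$
S(T)=\int\big[\mu^*(x)-\mu(\pi_T(x),x)\big]\,dP(x),\qquad
R(T)=\sum_{t=1}^T\big[\mu^*(X_t)-\mu(\alpha_t,X_t)\big].
$$

## 4. Methodology

We recall the parts of the framework of Wu & Li (2026) that enter the theorem.

### 4.1. Structural Assumption

**Assumption 4.1** (Joint Hölder Continuity). For some $L,\lambda>0$ and $\beta\in(0,1]$,

$$
|\mu(\alpha,x)-\mu(\alpha',x')|\le L\big(\|x-x'\|+\lambda|\alpha-\alpha'|\big)^\beta .
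$$

### 4.2. AGCB Framework

The algorithm maintains a partition of a box $g_0\supseteq\mathcal X$ into boxes called groups, starting from $\{g_0\}$. A group $g$ has center $c_g$ and diameter $d_g$. Its count $n_g$ is the number of contexts seen so far that lie in $g$, including those that arrived before $g$ was formed. Each round has four steps.

**Module 1: Assign to group.** Find the group containing $X_t$.

**Module 2: Pull arm and update.** That group's base learner selects $\alpha_t$ and records the observation.

**Module 3: Share across groups.** Groups pool data with Gaussian weights of bandwidth $\nu d_g$, for a fixed $\nu>0$. The weights, effective sample size and sharing gain are

$$
w_{gh}=\exp\Big(-\frac{\|c_g-c_h\|^2}{2\nu^2d_g^2}\Big),\qquad
n_g^{\rm eff}=\frac{(\sum_h w_{gh}n_h)^2}{\sum_h w_{gh}^2n_h},\qquad
s_g=\frac{n_g^{\rm eff}}{n_g}.
$$

The sums run over current groups, and $s_g=\infty$ if $n_g=0$.

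**Module 4: Refine grouping.** The visited group $g$ is halved along one coordinate if

$$
\Lambda\,(n_g^{\rm eff})^{-\rho}\le\eta L d_g^\beta. \tag{1}
$$

Here $\eta>0$ is fixed, and $(\rho,\Lambda)$ is matched to the base learner in Section 5. This is Eq. (14) of Wu & Li. The coordinate may be chosen in any way that respects their shape condition, Eq. (10):

**Assumption 4.2** (Bounded Aspect Ratio). For a fixed $a>0$, every group satisfies $\operatorname{Vol}(g)\ge a\,d_g^d$.

The output is the final partition $G_T$ and an arm $\hat\alpha_g$ for each $g\in G_T$, which together define $\pi_T$.

## 5. Theoretical Guarantees

Let $\mu_g(\alpha)=\mathbb E[\mu(\alpha,X)\mid X\in g]$ and $\Delta_g(\alpha)=\max_{\alpha'}\mu_g(\alpha')-\mu_g(\alpha)$. Groups with $P(g)=0$ contribute no regret. Let $I_g=\{t\le T:X_t\in g\}$. The base learner enters through the hypothesis of the original theorem, Eqs. (12)–(13) of Wu & Li.

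**Base learner condition.** Conditionally on the realized groups and their counts, each $g\in G_T$ satisfies

$$
\mathbb E[\Delta_g(\hat\alpha_g)]\le C_B\big[\Phi\,(n_g^{\rm eff})^{-\zeta}+Ld_g^\beta\big] \tag{2}
$$

when the objective is simple regret, or

$$
\mathbb E\Big[\sum_{t\in I_g}\Delta_g(\alpha_t)\Big]\le C_B\,n_g\big[\Psi\,(n_g^{\rm eff})^{-(1-\gamma)}+Ld_g^\beta\big] \tag{3}
$$

when it is cumulative regret. Here $\zeta\in(0,\frac12]$, $\gamma\in[\frac12,1)$, $\Phi=\Phi(K,\sigma)$ and $\Psi=\Psi(K,\sigma)$. Rule (1) uses $(\rho,\Lambda)=(\zeta,\Phi)$ in the first case and $(1-\gamma,\Psi)$ in the second.

Constants in $\lesssim$, $\asymp$ and $O$ depend only on $d,\beta,\rho,\eta,\lambda,\nu,a,g_0$ and $C_B$. In particular, they do not depend on $T,K,\sigma,L,\Phi,\Psi$ or $P$. The symbol $\widetilde O$ also hides powers of $\log T$.

### 5.1. Regret Bounds for the AGCB Meta-Algorithm

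**Theorem 5.1** (Regret Upper Bounds). *Let Assumptions 4.1 and 4.2 hold, let $T\ge\max\{2,(L/\Lambda)^{d/\beta}\}$, and put $\Gamma_{\min}=\min_{g\in G_T}s_g$. Under (2),*

$$
\mathbb E[S(T)]\le\widetilde O\Big(L^{\frac{d\zeta}{\beta+d\zeta}}\,\Phi^{\frac{\beta}{\beta+d\zeta}}\,\Gamma_{\min}^{-\frac{\beta\zeta}{\beta+d\zeta}}\,T^{-\frac{\beta\zeta}{\beta+d\zeta}}\Big).
$$

*Under (3),*

$$
\mathbb E[R(T)]\le\widetilde O\Big(L^{\frac{d(1-\gamma)}{\beta+d(1-\gamma)}}\,\Psi^{\frac{\beta}{\beta+d(1-\gamma)}}\,\Gamma_{\min}^{-\frac{\beta(1-\gamma)}{\beta+d(1-\gamma)}}\,T^{1-\frac{\beta(1-\gamma)}{\beta+d(1-\gamma)}}\Big).
$$

*The bounds hold for every value that the random variable $\Gamma_{\min}$ can take, and hence also after averaging over it.*

The proof is in Appendix A.

*Remark* 5.2 (Short horizons). The lower bound on $T$ makes the asymptotic notation of the original statement explicit. For smaller $T\ge2$, the bounds hold with an extra factor $L/\Lambda$. Appendix B.1 shows that no constant independent of $L/\Lambda$ works at all horizons.

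For the Gaussian weights of AGCB, the proof shows that $\Gamma_{\min}\lesssim(\log T)^{d/2}$, so this factor lies within the precision of $\widetilde O$. The same method also handles other weights, whose gains may be large, if one grants the properties of final groups that the original proof uses. This extension is not needed for Theorem 5.1 and is proved in Appendix B.2.

**Proposition 5.3** (Arbitrary Sharing Weights). *Keep Assumptions 4.1 and 4.2 and the base learner condition, but allow any weights with $w_{gg}=1$ and $0\le w_{gh}\le1$. Suppose each final group $g$ has $n_g\ge1$ and fails (1) at time $T$. Suppose also that $s_p\lesssim s_g$, where $s_p$ is the gain of its parent, if any, at the split. If $\Gamma_{\min}\ge\Gamma\ge1$ almost surely, both bounds hold with $\Gamma$ in place of $\Gamma_{\min}$ and without logarithmic factors.*

## 6. Conclusion

Both AGCB regret bounds follow from one sum of charges over a symmetric family of boxes, without any description of the final partition. As in the original theorem, (2) and (3) are hypotheses. Verifying them for particular counterfactual learners is a separate question, which we do not revisit.

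## References

Gaillard, P. and Baudin, P. A consistent deterministic regression tree for non-parametric prediction of time series. arXiv:1405.1533, 2014.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

Hazan, E. and Megiddo, N. Online learning with prior knowledge. In *COLT*, 2007.

Perchet, V. and Rigollet, P. The multi-armed bandit problem with covariates. *Annals of Statistics*, 41(2), 2013.

Sinclair, S. R., Banerjee, S., and Yu, C. L. Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151, 2019.

Slivkins, A. Contextual bandits with similarity information. *Journal of Machine Learning Research*, 15, 2014. Section numbers refer to arXiv:0907.3986.

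Stone, C. J. Consistent nonparametric regression. *Annals of Statistics*, 5(4), 1977.

Straitouri, E. and Gomez Rodriguez, M. Designing decision support systems using counterfactual prediction sets. In *ICML*, 2024.

Straitouri, E., Wang, L., Okati, N., and Gomez Rodriguez, M. Improving expert predictions with conformal prediction. In *ICML*, 2023.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Wu, Y. and Li, B. Adaptively grouped contextual bandits for heterogeneous human-AI decision making with conformal prediction sets. In *ICML*, PMLR 306, 2026.

# A. Proof of Main Regret Bounds

## A.1. Preliminary Lemmas

A *cell of depth $k$* is any box $g$ obtainable from $g_0$ by $k$ halvings that satisfies $\operatorname{Vol}(g)\ge a\,d_g^d$. Every group is a cell. The sides of a cell lie between $a\,d_g$ and $d_g$, and $d_g\asymp2^{-k/d}$. Each side therefore has $O(1)$ possible lengths, so the cells of depth $k$ belong to $O(1)$ regular grids of $2^k$ boxes each.

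For a cell $g$ of depth $k$, define its bias, threshold and charge by

$$
b_g=Ld_g^\beta,\qquad m_g=\Big(\frac{\Lambda}{\eta b_g}\Big)^{1/\rho},\qquad \chi_g=(m_g+k+2)\,b_g .
$$

Rule (1) now reads $n_g^{\rm eff}\ge m_g$. Let $B_g$ be the closed ball of radius $\kappa d_g$ about $c_g$, where $\kappa=1+(1+1/a)\,\nu\sqrt{2\log T}$. The three lemmas below hold on every run.

**Lemma A.1** (Sharing is local). *Once a context has arrived, every current group has $n_g^{\rm eff}\ge\max\{1,n_g\}$. If $n_g\ge1$, then also $n_g^{\rm eff}\le4\sum_{h\subseteq B_g}n_h$.*

*Proof.* Put $U=\sum_hw_{gh}n_h$ and $V=\sum_hw_{gh}^2n_h$, so that $n_g^{\rm eff}=U^2/V$. The first claim follows from $U^2\ge V$ and $U\ge V\ge n_g$.

A group $h\ne g$ does not contain $c_g$, so $a\,d_h/2\le\|c_g-c_h\|$. Thus all of $h$ lies within $(1+1/a)\|c_g-c_h\|$ of $c_g$, and $w_{gh}\ge1/T$ forces $h\subseteq B_g$. Groups not contained in $B_g$ therefore contribute at most $1$ to $U$. With $N=\sum_{h\subseteq B_g}n_h$, Cauchy–Schwarz gives $U\le\sqrt{VN}+1\le2\sqrt{VN}$, since $V,N\ge n_g\ge1$. □

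**Lemma A.2** (Charge of one group). *Let $e_g=b_g+\Lambda(n_g^{\rm eff})^{-\rho}$. Once a context has arrived, every current group satisfies $(n_g+1)\,e_g\lesssim\chi_g$.*

*Proof.* We claim that a group of depth $k$ starts with $n_g\le m_g+k$ and never exceeds $m_g+k+1$. The root starts at $0$. Before any visit, the count is either its starting value or its value at a failed test, when $n_g\le n_g^{\rm eff}<m_g$. After the visit it is therefore at most $m_g+k+1$. A child has depth $k+1$ and a larger threshold, so the claim follows by induction.

Now use $n_g^{\rm eff}\ge(n_g+1)/2$ and $\Lambda=\eta b_gm_g^\rho$:

$$
(n_g+1)\,e_g\lesssim b_g\big[(n_g+1)+m_g^\rho(n_g+1)^{1-\rho}\big]\le2\chi_g .\qquad\square
$$

Draw one more context $X_{T+1}\sim P$, independent of the run. Call a cell $p$ *crowded* if $B_p$ contains at least $m_p/4$ of the points $X_1,\dots,X_{T+1}$. Let $\mathcal F$ consist of $g_0$ and all cells that are halves of crowded cells. This family has two properties:

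- It is a symmetric function of $X_1,\dots,X_{T+1}$.
- It contains every group ever formed. Indeed, a group splits only when visited, so Lemma A.1 shows that it is crowded.

Write the target rate as

$$
\varepsilon=L^{1-\theta}(\Lambda T^{-\rho})^\theta,\qquad \theta=\frac{\beta}{\beta+d\rho}.
$$

**Lemma A.3** (Total charge). *If $\varepsilon\le\min\{L,\Lambda\}$, then $W:=\sum_{g\in\mathcal F}\chi_g\lesssim\kappa^d(\log T)^2\,T\varepsilon$.*

*Proof.* At depth $k$ we have $b_g\asymp b(k):=L2^{-k\beta/d}$ and $m_g\asymp m(k):=(\Lambda/b(k))^{1/\rho}$. Define the real number $k_*$ by $b(k_*)=\varepsilon$. The definition of $\varepsilon$ gives $2^{k_*}m(k_*)=T$. The hypothesis gives $k_*\ge0$ and $m(k_*)\ge1$, so $k_*\le\log_2T$.

For $k\le k_*$, there are $O(2^k)$ cells of depth $k$. Both $2^kb(k)$ and $m(k)$ are nondecreasing because $\beta\le d$. The total charge at depth $k$ is therefore at most a constant times

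$$
2^kb(k)\,\big(m(k)+k+2\big)\le(k_*+3)\,T\varepsilon .
$$

For $k>k_*$, the grid structure shows that each point lies in $O(\kappa^d)$ balls $B_p$ of depth $k-1$. Hence $O(\kappa^dT/m(k))$ cells of that depth are crowded, and each has $2d$ halves. Since $m(k)\ge1$, the members of $\mathcal F$ of depth $k$ have total charge $O\big(\kappa^dT(k+3)\,b(k)\big)$.

The first range sums to $O((k_*+1)^2T\varepsilon)$. The second sums to $O(\kappa^d(k_*+1)T\varepsilon)$, because $b(k)$ decays geometrically. □

## A.2. Proof of Theorem 5.1

**The sharing gain.** Choose $g\in G_T$ maximizing $n_g/\operatorname{Vol}(g)$. Groups are disjoint, so Lemma A.1 gives

$$
n_g^{\rm eff}\le4\sum_{h\subseteq B_g}n_h\le4n_g\frac{\operatorname{Vol}(B_g)}{\operatorname{Vol}(g)}\lesssim\kappa^dn_g .
$$

Thus $\Gamma_{\min}\lesssim(\log T)^{d/2}$ on every run. The claimed bounds are $\widetilde O(\varepsilon\Gamma_{\min}^{-\rho\theta})$ and $\widetilde O(T\varepsilon\Gamma_{\min}^{-\rho\theta})$, so it suffices to prove $\widetilde O(\varepsilon)$ and $\widetilde O(T\varepsilon)$.

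By Assumption 4.1, any arm has regret $O(L)$ at any context. This settles the case $\varepsilon>L$. The condition $T\ge(L/\Lambda)^{d/\beta}$ is equivalent to $\varepsilon\le\Lambda$. When it fails, $L\le(L/\Lambda)\varepsilon$, which gives the bound in Remark 5.2. In the remaining case Lemma A.3 applies.

For a context $x\in g$, Assumption 4.1 also gives $|\mu(\alpha,x)-\mu_g(\alpha)|\le b_g$ for every arm. Hence

$$
\mu^*(x)-\mu(\alpha,x)\le\Delta_g(\alpha)+2b_g. \tag{4}
$$

**Cumulative regret.** By (4), (3) and Lemmas A.2 and A.3,

$$
\mathbb E[R(T)]\lesssim\mathbb E\sum_{g\in G_T}n_ge_g\lesssim\mathbb E[W]=\widetilde O(T\varepsilon).
$$

**Simple regret.** Let $N_g=|\{i\le T+1:X_i\in g\}|$. Divide the charge of each cell of $\mathcal F$ equally among its points, so that point $i$ receives

$$
Z_i=\sum_{g\in\mathcal F:\,X_i\in g}\frac{\chi_g}{N_g}.
$$

Then $\sum_{i=1}^{T+1}Z_i\le W$. Because $\mathcal F$ is symmetric and the contexts are i.i.d., all the $Z_i$ have the same expectation.

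Let $g'$ be the final group containing $X_{T+1}$. It belongs to $\mathcal F$ and has $N_{g'}=n_{g'}+1$, so Lemma A.2 gives $e_{g'}\lesssim Z_{T+1}$. By (4), (2) and Lemma A.3,

$$
\mathbb E[S(T)]\lesssim\mathbb E\sum_{g\in G_T}P(g)\,e_g=\mathbb E[e_{g'}]\lesssim\mathbb E[Z_{T+1}]\le\frac{\mathbb E[W]}{T+1}=\widetilde O(\varepsilon).\qquad\square
$$

*Remark* A.4 (Accounting by lifetimes). Condition (3) follows Wu & Li in assigning each round to a final group. One may prefer to assume it for every group ever formed, with $I_g$ the rounds in which $g$ was selected and with counts taken at its split or at time $T$. The proof is unchanged, since all these groups lie in $\mathcal F$ and satisfy Lemma A.2.

# B. Supplement for the Regret Bounds

## B.1. Why a Horizon Condition Is Needed

Take uniform contexts on $g_0=[0,1]$, arms $\{0,1\}$ and $\mu(\alpha,x)=\alpha(x-\frac13)$, so that $L=\beta=\lambda=1$. A learner that returns the best arm of each group satisfies (2) for every $\Phi>0$. The final group containing $\frac13$ is a dyadic interval of length $\ell\ge2^{-T}$, and $\frac13$ is one of its trisection points. Whichever arm it uses, $S(T)\ge\ell^2/18\ge4^{-T}/18$. For fixed $T$, the rate in Theorem 5.1 tends to $0$ with $\Phi$. So no constant independent of $L/\Phi$ is valid at all horizons.

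## B.2. Proof of Proposition 5.3

If the root remains unsplit with positive probability, then $\Gamma=1$ and $T<m_{g_0}$. In that case $\varepsilon\gtrsim L$, and the $O(L)$ bound on the regret of any arm suffices.

Otherwise, let $g\in G_T$ have parent $p$. For any cell, let $M_g$ count the points $X_1,\dots,X_{T+1}$ within $2d_g$ of $c_g$. The failed test gives $1\le n_g<m_g/s_g$, and hence

$$
(n_g+1)\,e_g\lesssim b_g\big[n_g+n_g^{1-\rho}(m_g/s_g)^\rho\big]\le2b_gm_g/s_g .
$$

The parent's split gives $m_g\lesssim m_p\le s_pn_p\lesssim s_gM_g$. The conclusion of Lemma A.2 therefore holds for final groups with the charge

$$
\chi'_g=b_g\min\{m_g/\Gamma,\;M_g\},
$$

which is symmetric in the contexts.

Let $\mathcal F$ now be the family of all cells. Its total charge at depth $k$ is at most a constant times $\min\{2^km(k)b(k)/\Gamma,\;Tb(k)\}$. The first term grows geometrically and the second decays geometrically. They meet where $b(k)=\varepsilon\Gamma^{-\rho\theta}$, so the total charge is $O(T\varepsilon\Gamma^{-\rho\theta})$. The cumulative and simple regret steps of Appendix A.2, applied to $\chi'$, finish the proof. □
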